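# A Short Proof of Global Convergence for the Adaptive Levenberg–Marquardt Third-Order Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhu, Cartis, and Zardini proved that the Heuristic variant of their Adaptive Levenberg–Marquardt Third-Order Newton Method (ALMTON) finds an $\epsilon$-approximate stationary point of a nonconvex function within $\mathcal O(\epsilon^{-2})$ evaluations. We give a short, self-contained proof of this theorem, including its explicit constants. Once the regularization is large, the cubic model is higher on a fixed sphere around the iterate than at the center, and it majorizes the objective inside the sphere. The model then has exactly one local minimizer, and that point is accepted. No fixed-point theorem is needed, and the inner and outer loops are treated together. The same proof covers the Simple variant and counts every subproblem solve. Two other choices of sphere give the local cubic rate and show that the $\mathcal O(\epsilon^{-2})$ rate holds without bounds on the derivatives along the iterates.

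**Key words.** third-order Newton method, nonconvex optimization, quadratic regularization, evaluation complexity

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth, bounded below, and possibly nonconvex. The goal is to find a point with $\|\nabla f(x)\|\le\epsilon$ using derivatives up to order three.

A cubic Taylor model is usually unbounded below. Adaptive regularization methods repair this with a quartic term [3]. A suitable quartic term can also make the subproblem tractable by semidefinite programming (SDP) [1, 8].

Another line of work keeps the model cubic and asks only for a local minimizer. Ahmadi and Zhang [2] showed that SDP finds such a point whenever there is one. Silina and Zhang [7] proved local cubic convergence of the resulting Newton method. They also proposed a quadratic, or Levenberg–Marquardt (LM), term for models that have no local minimizer.

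Cai, Zhu, Cartis, and Zardini [4] made the LM coefficient adaptive. Their method, ALMTON, has two update strategies, called Heuristic and Simple. Their main result [4, Theorem 4.9] is an explicit $\mathcal O(\epsilon^{-2})$ evaluation bound for the Heuristic strategy, and we know of no other proof of it.

That proof first obtains a model minimizer from Brouwer's theorem and a case analysis of a computable threshold $\alpha_{LM}$. It then shows that the inner loop is finite, bounds the step from above, and deduces that strongly regularized steps are accepted. Finally, it bounds the regularization across two nested loops, bounds the step from below, and counts two kinds of unsuccessful iterations in batches.

### 1.1. Contributions and organization

Our main contribution is a simpler proof of [4, Theorem 4.9]. We compare the values of the model on one sphere with its value at the center. This comparison shows at once that the model minimizer exists, that it is unique, and that it lies where the model overestimates $f$. Every sufficiently regularized trial therefore passes all the tests of the algorithm. The reason for rejecting a trial becomes irrelevant, and the two loops can be counted as one backtracking search.

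The whole proof consists of Lemmas 2.1, 3.1, and 4.1 and the count in Theorem 4.2. It uses the assumptions and constants of [4] and gives a slightly smaller iteration bound. It also covers the Simple strategy and bounds the number of subproblem solves, neither of which is claimed in [4].

Several ingredients are borrowed, and we prove them where they are used.

- Obtaining uniqueness by restricting a cubic to a line comes from [2, Section 3.1].
- Lemma 3.1 is the inequality in [4, Lemma 3.3].
- Acceptance through majorization and the lower bound on the step are standard in adaptive regularization [3], and [4] uses both.
- Minimizing over a ball and excluding its boundary is a classical device. A different compactness argument for cubic models, which minimizes along each line and then over directions, appears in [7, Theorem 3.1].

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves the main theorem. Sections 4.1 and 4.2 give two further applications, on which the main proof does not depend. Section 5 concludes.

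## 2. Preliminaries and Notation

**Norms and Taylor models.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces on matrices and tensors. The smallest eigenvalue of $\nabla^2f(x)$ is $\lambda(x)$. The Taylor model at $x$ and its LM regularization are
$$\Phi_x(y):=f(x)+\sum_{j=1}^3\frac1{j!}\nabla^jf(x)[y-x]^j,\qquad m_x(y;\sigma):=\Phi_x(y)+\sigma\|y-x\|^2 .$$

**The LM threshold.** Let $g_i:=|\partial_if(x)|$ and $h_i:=\|\nabla^3f(x)[e_i]\|$. The updates of ALMTON involve the quantity
$$\alpha_{LM}(x):=\sqrt{\tfrac32\big(\|g\|\|h\|+g^\top h\big)}+\max\{0,-\lambda(x)\}$$
from [7]. Since $g^\top h\le\|g\|\|h\|$ and $\|h\|\le\sqrt n\,\|\nabla^3f(x)\|$,
$$\alpha_{LM}(x)\le\sqrt{3\sqrt n\,\|\nabla f(x)\|\,\|\nabla^3f(x)\|}+\max\{0,-\lambda(x)\}.\tag{2.1}$$
The main proof uses no other property of $\alpha_{LM}$.

**Cubic polynomials.** All the model minimizers we need come from the following fact.

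**Lemma 2.1 (Enclosure by a sphere).** *Let $\psi$ be a polynomial of degree at most three on $\mathbb R^n$, let $z\in\mathbb R^n$, and let $r>0$. Suppose that $\psi(y)>\psi(z)$ whenever $\|y-z\|=r$. Then $\psi$ has exactly one local minimizer $\bar x$ in $\mathbb R^n$. It is strict, and $\|\bar x-z\|<r$.*

*Proof.* Let $\bar x$ minimize $\psi$ over the closed ball $\|y-z\|\le r$. It is not on the sphere, so it is a local minimizer.

Suppose there is a second local minimizer, and restrict $\psi$ to the line through the two. The derivative of the restriction has degree at most two. It vanishes at both minimizers and at a maximizer strictly between them, so $\psi$ is constant on the line. This is impossible, because the line meets the sphere.

Finally, $\bar x$ is strict, since another point of the open ball with the same value would be a second local minimizer. ∎

### 2.1. Standing assumptions and basic bounds

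We use the assumptions of [4] at the order $p=3$ for which ALMTON is analyzed there.

**Assumption 1 (Smoothness and lower bound).** The function $f$ belongs to $\mathcal C^3(\mathbb R^n)$ and satisfies $f\ge f_{\rm low}$. For some $L\ge0$ and all $x,y$,
$$\|\nabla^3f(x)-\nabla^3f(y)\|\le2L\|x-y\|.$$

**Assumption 2 (Derivative bounds at the iterates).** There are finite constants $\Lambda_1,\Lambda_2,\Lambda_3$ such that $\|\nabla^jf(x)\|\le\Lambda_j$ for $j=1,2,3$ at every iterate $x$.

Under Assumption 1, Taylor's theorem gives
$$|f(y)-\Phi_x(y)|\le\frac L3\|y-x\|^4,\qquad\|\nabla f(y)-\nabla\Phi_x(y)\|\le L\|y-x\|^3.\tag{2.2}$$
These bounds hold even with $L/12$ and $L/3$, but we keep the constants of [4].

As in [4], subproblems are solved by an *exact oracle*. It returns a local minimizer of the model if there is one, and reports failure otherwise.

## 3. ALMTON as a Backtracking Search

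We state [4, Algorithms 3.1–3.3] one oracle call at a time. The data are $x_0\in\mathbb R^n$, $\epsilon>0$, $c>0$, $l\in(0,c/6]$, $\eta\in(0,1)$, and $\gamma>1$. A point $x$ is *nonterminal* if $\|\nabla f(x)\|>\epsilon$.

> **Algorithm 3.1 (ALMTON).** Start from $x:=x_0$.
>
> **Step 1: Termination.** If $\|\nabla f(x)\|\le\epsilon$, return $x$. Otherwise set $\sigma:=0$.
>
> **Step 2: Trial.** Call the oracle on $m:=m_x(\cdot\,;\sigma)$. Apply these tests in order, stopping at the first failure.
>
> - (T1) The oracle returns a local minimizer $\bar x=x+s$.
> - (T2) $\lambda(x)+2\sigma\ge c$.
> - (T3) $f(x)-f(\bar x)\ge\eta P$, where $P:=l\|s\|^2$ if $\sigma=0$, and $P:=f(x)-m(\bar x)$ if $\sigma>0$.
>
> If all three hold, *accept* the trial: set $x:=\bar x$ and go to Step 1.
>
> **Step 3: Update.** Otherwise *reject* the trial, replace $\sigma$ by $\sigma^+$, and go to Step 2.
>
> - *Heuristic:* $\sigma^+:=\max\{\alpha_{LM}(x),\,\gamma\max\{1,\sigma\},\,\beta\}$. Here $\beta:=\max\{\sigma,\,c-\lambda(x)-\sigma\}$ if the trial stopped at (T2), and $\beta:=0$ otherwise.
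> - *Simple:* $\sigma^+:=\max\{1,\alpha_{LM}(x)\}$ if $\sigma=0$, and $\sigma^+:=\gamma\sigma$ otherwise.

**Lemma 3.1 (Model decrease).** *If $\bar x=x+s$ is a local minimizer of $m=m_x(\cdot\,;\sigma)$, then*
$$f(x)-m(\bar x)\ge\tfrac16\big(\lambda(x)+2\sigma\big)\|s\|^2 .$$
*In particular, every trial that passes* (T1) *and* (T2) *satisfies*
$$f(x)-m(\bar x)\ \ge\ P\ \ge\ l\|s\|^2.\tag{3.1}$$

*Proof.* Let $\varphi(t):=m(x+ts)$, so that $\varphi'(1)=0$ and $\varphi''(1)\ge0$. Since $\varphi''$ is affine, $\varphi''(t)\ge(1-t)\varphi''(0)$ on $[0,1]$. Integration by parts gives
$$\varphi(0)-\varphi(1)=\int_0^1t\,\varphi''(t)\,dt\ge\tfrac16\varphi''(0)\ge\tfrac16\big(\lambda(x)+2\sigma\big)\|s\|^2.$$
Now (3.1) follows from (T2) and $l\le c/6$. ∎

**Remark 3.2 (Agreement with the original formulation).** Algorithm 3.1 makes the same oracle calls and visits the same points as the method in [4].

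- After a failure of (T2), $\beta$ equals the spectral correction $\sigma+(c-\lambda(x)-2\sigma)_+$ used there.
- The Heuristic strategy in [4] also tests $m(\bar x)\le f(x)$ together with (T2). By (3.1), this test is redundant.
- We have $s\ne0$, because $\nabla m(x)=\nabla f(x)\ne0$. Hence $P>0$ in (T3), which is the ratio test $\rho_k\ge\eta$ of [4].

An *outer iteration* of Simple is one trial. An outer iteration of Heuristic is a run of trials ending with the first one that reaches (T3). In both cases, the outer iteration is *successful* if its last trial is accepted.

Let $N_{\rm trial}$, $N_{\rm out}$, and $N_{\rm succ}$ be the numbers of trials, outer iterations, and successful iterations. Then $N_{\rm out}\le N_{\rm trial}$, and $N_{\rm succ}$ is the number of accepted trials.

## 4. Convergence Rate of ALMTON

The analysis has two parts.

**Part 1. Acceptance:** every trial with $\sigma$ above a fixed threshold is accepted (Lemma 4.1).

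**Part 2. Counting:** each search is therefore short, and each search but the last reduces $f$ by a fixed amount (Theorem 4.2).

Put $\Delta:=f(x_0)-f_{\rm low}$. The following constants are those of [4], where $\gamma\tau$ is called $\tilde\sigma_{\max}$:
$$\tau:=\max\Big\{1,\ \sqrt{3\sqrt n\,\Lambda_1\Lambda_3}+\Lambda_2,\ c+\Lambda_2,\ \frac{16L\Lambda_1^2}{3c^2}\Big\},$$
$$q:=\Big\lceil\frac{\log(\gamma\tau)}{\log\gamma}\Big\rceil,\qquad B:=2\gamma\tau+L,\qquad\delta_\epsilon:=\eta l\min\Big\{1,\frac{\epsilon^2}{B^2}\Big\}.$$

**Lemma 4.1 (Acceptance above the threshold).** *Under Assumptions 1 and 2, every trial with $\sigma\ge\tau$ is accepted.*

*Proof.* Let $r:=3\Lambda_1/\tau$, which is positive because $x$ is nonterminal. We have $\Lambda_1=\tau r/3$, $\Lambda_2<\tau$, and $\Lambda_3r=3\Lambda_1\Lambda_3/\tau\le\tau$. On the sphere $\|y-x\|=r$, therefore,
$$|\Phi_x(y)-f(x)|\le\Lambda_1r+\tfrac12\Lambda_2r^2+\tfrac16\Lambda_3r^3<\Big(\frac13+\frac12+\frac16\Big)\tau r^2\le\sigma r^2 .$$
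Thus $m(y)>f(x)=m(x)$ on this sphere. By Lemma 2.1, (T1) holds with $\|s\|<r$. Test (T2) holds because $\sigma\ge c+\Lambda_2$.

Since $\tau\ge c$, we also have $Lr^2/3\le3L\Lambda_1^2/c^2\le\sigma$. Hence (2.2) gives
$$f(\bar x)\le\Phi_x(\bar x)+\sigma\|s\|^2=m(\bar x),$$
and (T3) follows from (3.1). ∎

**Theorem 4.2 (Evaluation and subproblem complexity).** *Let Assumptions 1 and 2 hold, and let the oracle be exact. With either strategy, ALMTON stops at a point $x_\epsilon$ with $\|\nabla f(x_\epsilon)\|\le\epsilon$, and*
$$N_{\rm succ}\le\Big\lfloor\frac{\Delta}{\delta_\epsilon}\Big\rfloor+1,\qquad N_{\rm out}\le N_{\rm trial}\le(q+1)\Big(\Big\lfloor\frac{\Delta}{\delta_\epsilon}\Big\rfloor+1\Big).\tag{4.1}$$
*For $\epsilon\le B$, this gives $N_{\rm succ}\le\lfloor B^2\Delta/(\eta l\epsilon^2)\rfloor+1$ and $N_{\rm out}\le N_{\rm trial}=\mathcal O(\epsilon^{-2})$. The objective and the gradient are each evaluated at most $N_{\rm out}+1$ times. The second and third derivatives are each evaluated at most $N_{\rm out}$ times.*

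*Proof.* Consider the search at a nonterminal iterate $x$. After $i\ge1$ rejections, both strategies have $\sigma\ge\gamma^{i-1}$. Since $q\ge1$ and $\gamma^{q-1}\ge\tau$, Lemma 4.1 shows that one of the first $q+1$ trials is accepted.

By the same lemma, every rejected value satisfies $\sigma<\tau$. In its update, $\alpha_{LM}(x)\le\tau$ by (2.1), and $\beta\le\max\{\sigma,c+\Lambda_2\}\le\tau$. So every value tried is at most $\gamma\tau$.

At the accepted point, $\nabla m(\bar x)=0$ means $\nabla\Phi_x(\bar x)=-2\sigma s$. Then (2.2) yields
$$\|\nabla f(\bar x)\|\le2\sigma\|s\|+L\|s\|^3.\tag{4.2}$$
If $\bar x$ is nonterminal, it follows that $\|s\|\ge1$ or $B\|s\|>\epsilon$. In both cases, (T3) and (3.1) give
$$f(x)-f(\bar x)\ge\eta l\|s\|^2\ge\delta_\epsilon .$$
Since $f\ge f_{\rm low}$, at most $\lfloor\Delta/\delta_\epsilon\rfloor$ searches end at a nonterminal point, and the next search ends the run. This proves termination and (4.1).

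Each outer iteration evaluates the derivatives only at its base point, and evaluates $f$ at most once, in (T3). The only other evaluations are $f(x_0)$ and the final gradient. ∎

**Remark 4.3 (Comparison with the original theorem).** The bound on $N_{\rm succ}$ and the evaluation counts are those of [4, Theorem 4.9]. The bound on $N_{\rm out}$ there is $(q+2)(\lfloor\Delta/\delta_\epsilon\rfloor+1)+q+1$, which is larger than the one in (4.1). Theorem 4.2 therefore contains that result.

Our proof does not use the fact that a positive $\sigma\ge\alpha_{LM}(x)$ guarantees a model minimizer [4, Lemma 2.1]. It remains valid if $\alpha_{LM}$ is deleted from both updates, and the factor $\sqrt n$ can then be dropped from $\tau$.

### 4.1. Proof of Local Convergence

Centering the sphere at a minimizer of $f$ gives the local result [4, Theorem 4.11], which is proved there with a contraction mapping. That result assumes $c<\lambda(x^*)/2$, and we need only $c<\lambda(x^*)$. With quartic regularization, the local rate can depend on which model minimizer is chosen [9]. Here Lemma 2.1 leaves only one.

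**Theorem 4.4 (Unregularized steps and cubic rate).** *Let Assumption 1 hold, and let $x^*$ be a local minimizer of $f$ with $\lambda(x^*)>c$. Put $C:=1+2L/c$. There is $R>0$ such that, whenever $0<\|x-x^*\|\le R$, the model $\Phi_x$ has a unique local minimizer $\bar x$. This minimizer is strict, the trial with $\sigma=0$ passes* (T1)–(T3), *and*
$$\|\bar x-x^*\|\le C\|x-x^*\|^3\le\tfrac12\|x-x^*\|.$$
*Hence, once an accepted point is within $R$ of $x^*$, all later steps are unregularized. Without the stopping test, the iterates converge cubically to $x^*$.*

*Proof.* The matrix $\nabla^2\Phi_x(y)=\nabla^2f(x)+\nabla^3f(x)[y-x]$ is continuous in $(x,y)$. Choose $R$ so that it is $\succeq cI$ whenever $x$ and $y$ are within $R$ of $x^*$, and so that $CR^2\le\frac12$ and $LR^2\le(1-\eta)l$.

Let $e:=\|x-x^*\|$ and $r:=Ce^3\le e/2$. Since $\nabla f(x^*)=0$, (2.2) gives $\|\nabla\Phi_x(x^*)\|\le Le^3$. On the sphere $\|y-x^*\|=r$, therefore,
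$$\Phi_x(y)-\Phi_x(x^*)\ge-Le^3r+\tfrac c2r^2>0.$$
By Lemma 2.1, $\Phi_x$ has a unique local minimizer $\bar x$, which is strict and satisfies $\|\bar x-x^*\|<r$.

Test (T2) holds by the choice of $R$. Since $\|s\|\le3R/2$, we have $L\|s\|^2/3\le(1-\eta)l$. Then (3.1) and (2.2) give
$$f(x)-f(\bar x)\ge l\|s\|^2-\tfrac L3\|s\|^4\ge\eta l\|s\|^2,$$
which is (T3). The final assertions follow by induction. ∎

### 4.2. Complexity without Derivative Bounds

Assumption 2 is automatic when the initial sublevel set is bounded, but otherwise it is a hypothesis about the run of the algorithm. The lower bound on $f$ supplies another sphere, which makes this hypothesis unnecessary for the rate.

**Theorem 4.5 (Complexity under Assumption 1 alone).** *Let Assumption 1 hold, and let the oracle be exact. With either strategy, ALMTON terminates after at most $K(1+\epsilon^{-2})$ trials. The constant $K$ depends only on $n$, $L$, $\Delta$, $\|\nabla f(x_0)\|$, $\|\nabla^3f(x_0)\|$, and $c,l,\eta,\gamma$.*

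*Proof.* The algorithm does not use $L$, so we may assume $L>0$. We write $a\lesssim b$ if $a\le K'b$ for a constant $K'$ depending only on the listed quantities.

*Length of a search.* Put $\theta:=\max\{1,c,3\sqrt{L\Delta}\}$ and $r^2:=3\theta/(4L)$. Then $Lr^2/3=\theta/4$ and $\Delta\le\theta r^2/4$. Every iterate satisfies $f(x)\le f(x_0)$, by (T3) and (3.1). For $\|u\|=r$, (2.2) therefore gives
$$\Phi_x(x+u)-f(x)\ge-\Delta-\tfrac L3r^4\ge-\tfrac12\theta r^2.\tag{4.3}$$
Adding (4.3) for $u$ and $-u$ cancels the odd terms and shows that $\lambda(x)\ge-\theta$. This symmetrization is familiar from derivative estimates for nonnegative functions; compare [5].

Let $\sigma\ge\theta$. By (4.3) and Lemma 2.1, (T1) holds with $\|s\|<r$. Test (T2) holds because $\lambda(x)+2\sigma\ge\theta\ge c$. Since $Lr^2/3\le\sigma$, we have $f(\bar x)\le m(\bar x)$, so (T3) holds as well.

Each search thus has at most $2+\lceil\log_\gamma\theta\rceil$ trials. Rejected values are below $\theta$, so the updates and (2.1) show that the accepted value satisfies
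$$\sigma\lesssim1+\sqrt{\|\nabla f(x)\|\,\|\nabla^3f(x)\|}.\tag{4.4}$$

*Number of searches.* Let $z_0:=x_0$, and let $z_1,z_2,\dots$ be the accepted points. Suppose that $z_0,\dots,z_N$ are nonterminal and $N\epsilon^2\ge1$. It suffices to show that $N\epsilon^2\lesssim1$.

For $0\le j<N$, put $s_j:=z_{j+1}-z_j$ and $d_j:=f(z_j)-f(z_{j+1})$, and let $\sigma_j$ be the value accepted at $z_j$. Then $\sum_jd_j\le\Delta$ and $\|s_j\|^2\lesssim d_j\le\Delta$. If $\sigma_j>0$, then $\sigma_j\ge\alpha_{LM}(z_j)\ge-\lambda(z_j)$, so Lemma 3.1 and (T3) give $\sigma_j\|s_j\|^2\le6d_j/\eta$. Inequality (4.2) does not use Assumption 2, and squaring it yields
$$\|\nabla f(z_{j+1})\|^2\lesssim(1+\sigma_j)\,d_j.\tag{4.5}$$

By the Cauchy–Schwarz inequality, $\|z_j-z_0\|\le(N\sum_i\|s_i\|^2)^{1/2}\lesssim\sqrt N$. Assumption 1 then gives $\|\nabla^3f(z_j)\|\lesssim\sqrt N$.

For $0\le j\le N$, set $w_j:=\sqrt N\,\|\nabla f(z_j)\|\ge1$. By (4.4), $1+\sigma_j\lesssim w_j^{1/2}$. Hence (4.5) becomes $w_{j+1}^2\le K'w_j^{1/2}Nd_j$. Raising this to the power $3/4$ and applying the weighted arithmetic–geometric mean inequality gives
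$$w_{j+1}^{3/2}\le\big(w_j^{3/2}\big)^{1/4}(K'Nd_j)^{3/4}\le\tfrac14w_j^{3/2}+\tfrac34K'Nd_j .$$
Summing over $0\le j<N$ and rearranging, we obtain
$$N\,(N\epsilon^2)^{3/4}\le\sum_{j=1}^Nw_j^{3/2}\le\tfrac13N^{3/4}\|\nabla f(x_0)\|^{3/2}+K'N\Delta\lesssim N .$$
Thus $N\epsilon^2\lesssim1$. ∎

## 5. Conclusion and Future Work

A comparison on one sphere shows that every sufficiently regularized ALMTON trial is accepted. The complexity theorem of [4] then follows from an ordinary backtracking count, for both strategies and with all subproblem solves included. Other spheres give the local cubic rate and remove the derivative bounds from the $\mathcal O(\epsilon^{-2})$ guarantee.

Like the analysis in [4], ours assumes an exact oracle. A natural next step is to use the enclosing ball to derive stopping rules for inexact subproblem solvers.
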